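# Permuted Examples and Logarithmic Pooling in Multi-Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a fully connected network whose input is a list of $n$ vectors in $\mathbf R^c$, and a function to be learned that does not depend on their order. Nothing in the network reflects this invariant. It is simply trained on randomly permuted copies of each example, and we ask how many labelled examples it needs.

We prove that, on average over the permutations and to within any fixed error, the network acts like a mixture of networks of the same architecture that read only $O(\log n)$ numbers pooled from the input. The pooling is random and does not depend on the weights. This holds for every fixed architecture with bounded output built from arithmetic, exponentials and comparisons, with no assumption on weights, inputs or margin.

Consequently, given enough permuted copies, the training error is uniformly close to the error on randomly permuted test inputs after $O(\log n)$ labelled examples for threshold and ReLU classifiers. For the other architectures, sigmoid networks among them, $O(\log^2 n)$ suffice. For threshold networks of any depth, and ReLU classifiers of fixed depth, the constant is polynomial in $c$, the number of units and the inverse accuracy.

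One logarithm is necessary if no network need fit the data exactly. With cyclic shifts in place of permutations, order $n$ examples can be necessary.

# CHAPTER 1. Introduction

Suppose we are handed a list of $n$ readings and must learn a threshold function of them. In general this takes about $n$ examples. If we are told that the order of the readings is irrelevant, we may take all the weights equal, and $n$ disappears from the problem.

Now suppose the list holds $n$ points from the surface of an object, and we must decide whether the object is a chair. The order is again irrelevant, but one unit will not do. With several layers there is no reason for the weights to be equal: a network may read only the first hundred points and still be right on almost every ordering.

The simplest remedy is to leave the network alone and train it on shuffled copies of each example. The copies are free, but they are not independent, and counting them does not tell us what they are worth.

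Fyfe [12] tried this on a small sigmoid network. It did better than training on *hints*, which are unlabelled pairs of equivalent inputs, and it did better with all permutations than with cyclic shifts. He left open both the comparison with hints and the capacity of the nearly invariant networks. We take up these questions for multi-layer networks and the group of all permutations.

Our main result, theorem 4.1, is a pooling theorem. Fix an architecture, of one of the three kinds defined below, a dimension $c$, and an accuracy. There is a random summary of the input, $O(\log n)$ numbers long, with the following property. The average output of any network over all orderings is reproduced, to that accuracy and on every input, by a mixture of networks of the same architecture that read only the summary.

For the purpose of generalization, then, shuffling replaces $nc$ inputs by $O(\log n)$. Suppose we use enough copies, and measure error on randomly permuted test inputs. Then the following numbers of labelled examples give uniform convergence to within $\epsilon$, with constant confidence, under every distribution.

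| Architecture | Labelled examples |
|---|---|
| threshold, $U$ units, any depth | $(2cU/\epsilon)^{C}\log n$ |
| piecewise linear classifier, $U$ units, $D$ layers | $c^{C}(2^DU/\epsilon)^{CD}\log n$ |
| any fixed elementary architecture | $O(\log^2 n)$ |

Here $C$ is absolute, and large. The constant in the last line depends on the architecture, $c$ and $\epsilon$, and we do not estimate it. The results thus concern networks that are small relative to the length of their input.

## 1. Outline

Chapter 2 reviews earlier work. Averaging over orderings does not commute with passing through a layer, so we cannot treat the units one at a time. We need the joint distribution of the sums formed by the first layer, whose scale may differ arbitrarily from one direction to another.

In chapter 3 we show that the later layers rarely notice a perturbation that is small on this scale. In chapter 4 we construct the summary, and show that it reproduces the distribution on this scale. Chapter 5 gives the consequences for learning. Chapter 6 gives three lower bounds: for permutations, for cyclic shifts, and for hints.

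## 2. Notation

An input is $\mathbf x=(x_1,\dots,x_n)$, with $x_i\in\mathbf R^c$ and $n\ge2$. For a permutation $t$ we write $t\mathbf x=(x_{t(1)},\dots,x_{t(n)})$. Random permutations are uniform. A network computes
$$g_\alpha(\mathbf x)=\Gamma(W\mathbf x),\qquad W\mathbf x=\sum_{i=1}^nW_ix_i ,$$
where the *weights* $W_i$ are arbitrary $k\times c$ matrices. The *top* $\Gamma\colon\mathbf R^k\to[0,1]$ is a Borel function. It comprises the thresholds and transfer functions of the first layer, and all the later layers. An *architecture* is a family of tops, and we use three kinds.

1. *Threshold.* There are $U$ threshold units in any number of layers, $k$ of them in the first.
2. *Piecewise linear.* There are $U$ units in $D$ layers, $k$ of them in the first, and the last layer is one threshold unit. The other units use a fixed transfer function that is affine on $(-\infty,0]$ and on $(0,\infty)$, such as ReLU.
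3. *Elementary.* A fixed program computes $\Gamma(z)$ from $z$ and finitely many real parameters in a bounded number of steps. Each step is an arithmetic operation, an exponential, or a branch on a comparison. Logistic, tanh and softmax layers are included.

The class of networks with a given architecture and $L$ real inputs is $G[L]$. Its combinatorial dimension, or pseudo-dimension, is $v(L)$, which we take to be at least 1. For Boolean outputs this is the VC dimension.

We write $[\cdots]$ for an indicator and $\mathbf E$ for expectation. The letter $C$ denotes absolute constants, not always the same. Accuracies $\gamma$ and $\epsilon$ lie in $(0,1)$.

# CHAPTER 2. Invariants

## 1. Invariants in the Structure

The group invariance theorem of Minsky and Papert [19] replaces the weights of an invariant perceptron by their averages over the group. For permutations, it says that the sum of the inputs is a sufficient summary. Theorem 4.1 can be read as an approximate, randomized counterpart for several layers. Some restriction on the functions is needed: for all continuous invariant functions, a summary formed by summing features must have dimension at least $n$ [26].

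## 2. Invariants in the Examples

Learning from hints is due to Abu-Mostafa [1]. For a permutation-invariant distribution on inputs, Fyfe [12] studies
$$I_I(\alpha)=\mathbf E\big(g_\alpha(\mathbf x)-g_\alpha(t\mathbf x)\big)^2,\qquad G_{2\epsilon}=\{\,g_\alpha\mid I_I(\alpha)<2\epsilon\,\}.$$
With $\bar g_\alpha(\mathbf x)=\mathbf E_t\,g_\alpha(t\mathbf x)$, he shows that
$$\mathbf E(g_\alpha-\bar g_\alpha)^2=\tfrac12I_I(\alpha).\tag{2.1}$$

Training on transformed examples is now called data augmentation, and Murphy and others [20] develop it for permutations. Chen, Dobriban and Lee [7] show that it reduces variance and cannot increase Rademacher complexity. Shao, Montasser and Blum [23] characterize learning under invariants by two dimensions, one of orbits and one across orbits. Their bound for augmentation uses the second, which under permutations is at least $n$ even for a perceptron.

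The gain from an invariant has been computed for kernel methods [18, 24]. Levin and Chandrasekaran [17] obtain sketching and generalization rates by sampling, for suitably continuous functions. Our networks need not be continuous and their weights are unbounded. We know of no earlier distribution-free bound sublinear in $n$ for such multi-layer networks.

## 3. Uniform Convergence

We use two standard results.

**THEOREM 2.1** (see [2, 25]). Consider a class of functions with values in $[0,1]$ and combinatorial dimension $v\ge1$. Under any distribution it has a $\gamma$-net in $L^2$ of size $(2/\gamma)^{Cv}$. Take $m$ independent examples, not necessarily identically distributed, with labels in $[0,1]$. The largest deviation over the class of the mean squared error from its expectation has expected value at most $C\sqrt{v/m}$.

**THEOREM 2.2.** For a threshold architecture, $v(L)\le C(kL+U^2)\log 2U$ [5]. For a piecewise linear one, $v(L)\le CD(kL+U^2)\log 2U$ [4]. For a fixed elementary one, $v(L)=O(L^2)$ ([14]; see [2, theorem 8.14]).

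# CHAPTER 3. Steady Networks

We want to say that a sum with random signs rarely lands near a place where the network changes its answer.

Let $\mathcal E$ be a subspace of $\mathbf R^k$ with an inner product of its own, unrelated to the usual one. Norms, balls and matrices on $\mathcal E$ refer to this inner product. For $u\in\mathcal E$ put
$$\xi(u)=\frac{uu^T}{1+\|u\|^2}.$$
A finite list of vectors $\Delta_p\in\mathcal E$ has *spread* $s$ if $\sum_p\xi(\Delta_p)\succeq s\,\mathrm{Id}$. Let $\operatorname{osc}\Gamma(z)$ be the supremum less the infimum of $\Gamma(z+u)$, over $u\in\mathcal E$ with $\|u\|<1$.

We call $\Gamma$ *$(s,\gamma)$-steady* if, for every $\mathcal E$, every inner product, every $z_0\in\mathbf R^k$ and every list of spread $s$,
$$\mathbf E\operatorname{osc}\Gamma(Z)\le\gamma,\qquad Z=z_0+\sum_p\pm\Delta_p ,$$
where the signs are independent and uniform. The property survives an increase in $s$.

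**THEOREM 3.1** (ESSEEN [10]). For real $a_p$, the sum $\sum\pm a_p$ falls in a given interval of length 2 with probability at most $C\big(\sum\min(1,a_p^2)\big)^{-1/2}$.

**THEOREM 3.2** (PERES [21]). If each sign is independently redrawn with probability $\rho$, then $[a_0+\sum\pm a_p>0]$ changes with probability at most $C\sqrt\rho$.

**LEMMA 3.3.** Suppose a list has spread $s$.

1. For $R\ge1$, the sum $\sum\pm\Delta_p$ lies in a given slab of width $R$ with probability at most $CR/\sqrt s$. In particular, for any affine function $a$, the value of $[a>0]$ varies on the unit ball about $Z$ with probability at most $C/\sqrt s$.
2. If each vector is kept independently with probability $\rho$, the vectors kept have spread $\rho s/2$ with probability at least $1-4k/(\rho s)$.

PROOF. For a unit vector $e$ we have $\sum\min(1,(e\cdot\Delta_p)^2)\ge\sum e^T\xi(\Delta_p)e\ge s$. Theorem 3.1 then gives part 1.

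For part 2, let $\Xi=\sum\xi(\Delta_p)$ and $\xi_p'=\Xi^{-1/2}\xi(\Delta_p)\Xi^{-1/2}$. These matrices are positive semidefinite, sum to $\mathrm{Id}$, and have trace at most $1/s$. The sum of those kept therefore has expected squared Frobenius distance at most $\rho k/s$ from $\rho\,\mathrm{Id}$. Chebyshev's inequality finishes the proof. □

## 1. Threshold and Piecewise Linear Networks

**THEOREM 3.4.** A threshold top is $(s,\gamma)$-steady with $s=C(k/\gamma)^2$. A piecewise linear top is $(s,\gamma)$-steady with $s=(C2^DU/\gamma)^{2D}$.

PROOF. A threshold top varies on a ball only if one of its first $k$ units does, so lemma 3.3 applies directly.

For a piecewise linear top, call a unit *on* if its net input is positive. Let $\pi_l(z)$ record which units of the first $l$ layers are on. Where $\pi_{l-1}$ has a given value $\pi$, the net input of each unit in layer $l$ agrees with an affine function $a_\pi$ of $z$. There are too many of these functions for a union bound, so we use nested random restrictions.

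Fix $\rho\in(0,1)$ and let $s=\rho^{-D}$. Let $T_0$ contain all the indices $p$, and let $T_l$ keep each member of $T_{l-1}$ with probability $\rho$. Let $Z_l$ be $Z$ with the signs in $T_l$ redrawn, using fresh signs for each $l$. Put
$$\eta_l=\operatorname{Prob}\{\pi_l(Z)\ne\pi_l(Z_l)\},\qquad\eta_0=0.$$

Condition on $T_{l-1}$ and on all the signs used in $Z_{l-1}$. This fixes $\pi=\pi_{l-1}(Z_{l-1})$. The signs of $Z$ in $T_{l-1}$ are still uniform, and $Z_l$ redraws each with probability $\rho$. By theorem 3.2, some $[a_\pi>0]$ in layer $l$ differs between $Z$ and $Z_l$ with probability at most $CU\sqrt\rho$.

The pairs $(Z,Z_{l-1})$ and $(Z_l,Z_{l-1})$ have the same distribution. So each of $\pi_{l-1}(Z)$ and $\pi_{l-1}(Z_l)$ differs from $\pi$ with overall probability $\eta_{l-1}$. Thus $\eta_l\le2\eta_{l-1}+CU\sqrt\rho$, which gives $\eta_l\le C2^lU\sqrt\rho$.

Now suppose $\Gamma$ varies on the unit ball about $Z$, and let $l$ be least such that $\pi_l$ varies there. Either $\pi_{l-1}(Z)\ne\pi$, or some $[a_\pi>0]$ in layer $l$ varies on the ball. Under the same conditioning, both parts of lemma 3.3 bound the probability of the second event by
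$$\frac{4k}{\rho^{l-1}s}+\frac{CU}{\sqrt{\rho^{l-1}s}}\le CU\sqrt\rho .$$
Summing over $l$, we get $\mathbf E\operatorname{osc}\Gamma(Z)\le C2^DU\sqrt\rho$. We choose $\rho$ to make this $\gamma$. □

## 2. Elementary Networks

The level sets of a sigmoid network are curved, and we need a different argument. By Wilkie's theorem [27], an elementary architecture is a definable family in an o-minimal expansion of the real field. This is all we use in this section, and *definable* will refer to any one such structure.

Fox, Kwan and Spink [11] bound the probability that a random sum lies exactly in a definable set. We must bound the probability that it lies near the boundary of one. We quote two results.

**THEOREM 3.5** (CHERNIKOV AND STARCHENKO [8, section 4]). For a definable family of sets $\mathcal R\subseteq(\mathbf R^d)^q$ and $\gamma>0$, there is $\delta>0$ with the following property. Suppose $Z_1,\dots,Z_q$ are independent, each takes finitely many values, and $(Z_1,\dots,Z_q)\in\mathcal R$ with probability at least $\gamma$. Then $\mathcal R$ contains a product $X_1\times\dots\times X_q$ of path-connected sets with $\operatorname{Prob}\{Z_a\in X_a\}\ge\delta$ for every $a$.

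The sets in [8] come from a fixed definable family. We have made them path-connected by taking the most probable of their boundedly many cells.

**THEOREM 3.6** (see YOMDIN AND COMTE [28, chapter 5]). For a definable family of sets $A\subseteq\mathbf R^d$, and $0<\eta\le1$, the points of a unit cube within distance $\eta$ of the boundary of $A$ have volume $O(\eta)$, uniformly over the family and the cube.

To combine these we show that a sum of wide paths is not thin. That sums of curves have interior is known [3], and so is the device of covering a torus. We also need control of the shape.

**LEMMA 3.7.** Let $q=d^2+d$. Let $X_1,\dots,X_q$ be paths in $\mathbf R^d$, each of width at least $R$ in every direction. There are linear coordinates in which

1. the original unit ball lies in $[-1/R,1/R]^d$, and
2. $X_1+\dots+X_q$ meets some cube of side $d$ in volume at least $(2q\sqrt d)^{-d}$.

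PROOF. Let $K$ be compact, convex and symmetric. Call a subpath *short* if the difference of any two of its points lies in $K$. Its *chords* are the two differences of its endpoints. Let $K_a\subseteq K$ be the closed convex hull of the chords of the short subpaths of $X_a$.

Let $B$ be the closed ball of radius $R$. The map
$$K\mapsto\operatorname{conv}\Big(B\cup\frac1d\sum_aK_a\Big)$$
is monotone on the complete lattice of closed symmetric convex sets lying between $B$ and a large ball. By the Knaster–Tarski theorem it has a fixed point $K$. Using an Auerbach basis, choose coordinates in which $K$ contains the $\ell^1$ unit ball and lies in $[-1,1]^d$. Since $B\subseteq K$, part 1 holds.

Suppose $X_a$ is not itself short. Take a shortest parameter interval whose chord is not interior to $K$. This gives a short subpath with a chord on the boundary of $K$, and hence of $\ell^1$ norm at least 1. The $K_a$ are symmetric and $\sum K_a\subseteq[-d,d]^d$, so this can happen for at most $d^2$ paths.

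At least $d$ paths are therefore short, and each of these has $K_a\supseteq B$. It follows that $\sum_aK_a=dK$.

We now choose $d$ short subpaths, from distinct paths, one at a time. Let $e$ be a unit vector, in the new coordinates, orthogonal to the chords already chosen. Let $h\ge d^{-1/2}$ be the maximum of $e\cdot z$ on $K$. The maxima on the $K_a$ are each at most $h$, and they sum to $dh$. Fewer than $d$ paths have been used, so an unused one has a short subpath with a chord $u$ satisfying $e\cdot u\ge h/(2q)$. The $d$ chords chosen generate a lattice $\Lambda$ of covolume at least $(2q\sqrt d)^{-d}$.

Parametrize the chosen subpaths by $Y_i\colon[0,1]\to\mathbf R^d$. Their sum lies in a cube of side $d$. The map $(\tau_1,\dots,\tau_d)\mapsto\sum Y_i(\tau_i)$ induces a map from $\mathbf R^d/\mathbf Z^d$ to $\mathbf R^d/\Lambda$. Straightening the subpaths deforms it into a homeomorphism, so it has degree $\pm1$ and is onto. The sum thus has volume at least the covolume of $\Lambda$. Adding one point from each remaining path gives part 2. □

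**THEOREM 3.8.** For every definable architecture and every $\gamma$, there is an $s$ such that all its tops are $(s,\gamma)$-steady.

PROOF. We may fix $d=\dim\mathcal E\ge1$. Consider the sets
$$A=\{\,u\in\mathbf R^d\mid\Gamma(z_0+Tu)>\lambda\,\},$$
as $\Gamma$, $z_0$, $\lambda$ and the linear map $T$ vary. They form a definable family, closed under affine changes of coordinates. Let $N(A)$ be the set of points whose open unit ball meets both $A$ and its complement.

Identify $\mathcal E$ with $\mathbf R^d$ by an isometry $T$. Then $\operatorname{osc}\Gamma(z_0+u)$ is the integral of $[u\in N(A)]$ over $\lambda\in[0,1]$. So it suffices to show, for large $s$, that $\sum\pm\Delta_p$ lies in $N(A)$ with probability less than $\gamma$. Suppose it does not.

Let $q=d^2+d$. If $s>4kq^2$, a random split and lemma 3.3 show that the list can be divided into $q$ lists of spread $s/(2q)$. Let $Z_1,\dots,Z_q$ be their signed sums. Apply theorem 3.5 to the relation $u_1+\dots+u_q\in N(A)$. In each set obtained, take a path through all the values of $Z_a$ that the set contains. We get paths $X_a$ with
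$$X_1+\dots+X_q\subseteq N(A),\qquad\operatorname{Prob}\{Z_a\in X_a\}\ge\delta ,$$
where $\delta$ does not depend on $s$.

Given $R\ge1$, take $s$ so large that $CR\sqrt{2q/s}<\delta$. By lemma 3.3, no slab of width $R$ contains $X_a$, and lemma 3.7 applies. In its coordinates, $N(A)$ lies within $\sqrt d/R$ of the boundary of $A$. Yet $N(A)$ has volume at least $(2q\sqrt d)^{-d}$ in a cube of side $d$. For $R$ large, depending only on the architecture, this contradicts theorem 3.6. □

# CHAPTER 4. Pooling

We can now state the main result.

**THEOREM 4.1.** Given $n$, $c$, $k$, $s\ge1$ and $\gamma$, there is an integer
$$L\le(2cks/\gamma)^C\log n$$
and a random map $\Phi$ from inputs to $\mathbf R^L$, with the distribution of $\Phi(\mathbf x)$ independent of the order of $\mathbf x$, such that the following holds. For every $W$ there is a random $k\times L$ matrix $V$, independent of $\Phi$, such that
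$$\big|\,\mathbf E\,\Gamma\big(W(t\mathbf x)\big)-\mathbf E\,\Gamma\big(V\Phi(\mathbf x)\big)\big|\le2\gamma$$
for every input $\mathbf x$ and every $(s,\gamma)$-steady top $\Gamma$.

We will keep a few terms of $W(t\mathbf x)$ exactly and replace the rest by a Gaussian. Such a division goes back to Kolmogorov [16], and is familiar for threshold functions from Servedio [22]. The difficulty here is that the size of a term depends on both $W$ and $\mathbf x$, while $\Phi$ may not look at $W$ and $V$ may not look at $\mathbf x$.

## 1. The Construction

We *peel* a finite list of points in $\mathbf R^d$ as follows. Choose among them the vertices of a simplex of greatest volume in their affine hull, adding other points if necessary to make $d+1$. Remove this *batch*, and repeat. Any points left over go last. Ties are broken by a fixed rule that depends only on the values of the points.

A point that comes after a batch has affine coordinates of absolute value at most 1 with respect to its simplex. Otherwise an exchange would increase the volume. So if $y$ and $y'$ both come after a batch, and $y_0$ is any point at all, then
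$$y-y'=\sum_{p\in\text{batch}}\lambda_p(y_p-y_0),\qquad|\lambda_p|\le2.\tag{4.1}$$

Increase $s$, if necessary, so that $s\ge C_1k/\gamma$. Put
$$M=\lceil C_2c^3k^{10}s^3\gamma^{-3}\rceil,\qquad h=M(kc+1),\qquad N_0=2h(c+1),$$
where $C_1$ and $C_2$ are large absolute constants. If $n<2N_0$ we take $\Phi(\mathbf x)=t\mathbf x$ and $V=W$. Otherwise define $J\ge1$ by $2^JN_0\le n<2^{J+1}N_0$.

*The summary.* Peel the points of $\mathbf x$, and cut the resulting order after positions $N_0,2N_0,\dots,2^{J-1}N_0$. This gives *shells* $S_0,\dots,S_J$. Their sizes satisfy $N_0\le N_\ell\le6N_{\ell-1}$ for $\ell\geq1$, and all but the last consist of whole batches.

The summary $\Phi(\mathbf x)$ lists the points of $S_0$. For each $\ell\ge1$ it also lists

* a random ordered sample of $h$ points of $S_\ell$, drawn without replacement;
* the mean $\mu_\ell$ of the remaining points, which we call $S'_\ell$;
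* a Cholesky factor $Q_\ell$ of their covariance, so that $Q_\ell Q_\ell^T=|S'_\ell|^{-1}\sum_{j\in S_\ell'}(x_j-\mu_\ell)(x_j-\mu_\ell)^T$.

Thus $L=N_0c+J(hc+c+c^2)$, which is within the stated bound.

*The matrix.* Shuffle the weights and deal them into sets $R_0,\dots,R_J$ of sizes $N_0,\dots,N_J$. The weights in $R_0$ multiply the points of $S_0$, in the order dealt.

For $\ell\ge1$, peel $R_\ell$ in $\mathbf R^{kc}$. The first $M$ batches are the *head*, and these $h$ weights multiply the $h$ sampled points. The other weights are the *tail* $R'_\ell$, with mean $\bar W_\ell$. They contribute
$$\sum_{i\in R'_\ell}W_i\mu_\ell+\sum_{i\in R'_\ell}(W_i-\bar W_\ell)Q_\ell\zeta_i ,$$
where the $\zeta_i$ are independent standard Gaussian vectors in $\mathbf R^c$.

The total of all these contributions is a linear function of $\Phi(\mathbf x)$. Its coefficients depend only on $W$, the deal and the $\zeta_i$. This function is $V$.

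## 2. Choosing the Scale

The analysis, unlike the construction, may use a scale that depends on both $W$ and $\mathbf x$. It comes from the following lemma, which is the existence theorem of Kent and Tyler [15] for estimates of scatter, applied on a suitable subspace.

**LEMMA 4.2.** Let $\nu$ be a finite measure with finite support in $\mathbf R^k$, and let $s>0$. There is a subspace $\mathcal E$, of some dimension $d$, with an inner product such that
$$\nu(\mathbf R^k\setminus\mathcal E)\le s(k-d),\qquad\int_{\mathcal E}\xi\,d\nu=s\,\mathrm{Id}.$$

PROOF. Take $\mathcal E$ of least dimension satisfying the inequality. If $d=0$ we are done. Otherwise, every subspace of codimension $j\ge1$ in $\mathcal E$ omits more than $sj$ of the mass in $\mathcal E$. Identify $\mathcal E$ with $\mathbf R^d$, and for invertible $A$ let
$$\Psi(A)=\frac12\int_{\mathcal E}\log(1+|Au|^2)\,d\nu-s\log|\det A| .$$

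Take a minimizing sequence, with singular values $\lambda_1\ge\dots\ge\lambda_d$. Pass to a subsequence along which the right singular vectors converge to an orthonormal basis. Let $\nu_j$ be the mass of the points whose first non-zero coordinate in this basis is the $j$th. For each such point, $|Au|$ is eventually at least a fixed positive multiple of $\lambda_j$. Hence
$$\Psi(A)\ge\sum_j(\nu_j-s)\log^+\lambda_j+s\sum_j\log^+(1/\lambda_j)-O(1).$$
The partial sums of $\nu_j-s$ are positive. Summation by parts therefore bounds the first sum below by a positive multiple of $\log^+\lambda_1$. So $\lambda_1$ and $1/\lambda_d$ stay bounded, and the minimum is attained.

At a minimum, differentiate $\Psi((\mathrm{Id}+\tau S)A)$ at $\tau=0$, for each symmetric $S$. This gives the required identity for the norm $\|u\|=|Au|$. □

## 3. The Gaussian Part

We also need a form of Hoeffding's combinatorial central limit theorem [13]. The proof is by Stein's method, with a transposition coupling as in Bolthausen [6].

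**LEMMA 4.3.** Let $N\ge2$. Let $B_1,\dots,B_N$ be $k\times c$ matrices with sum zero, and let $y_1,\dots,y_N\in\mathbf R^c$ have sum zero. Suppose every $b_{ij}=B_iy_j$ lies in $\mathcal E$ and has $\|b_{ij}\|\le\theta$. Put
$$Y=\sum_ib_{i,t(i)},\qquad Y^*=\frac1{\sqrt N}\sum_{i,j}\zeta_{ij}b_{ij},\qquad\sigma^2=\frac1N\sum_{i,j}\|b_{ij}\|^2,$$
where the $\zeta_{ij}$ are independent standard Gaussians. If $F\colon\mathcal E\to\mathbf R$ has three continuous derivatives, each of operator norm at most $K$, then
$$|\mathbf EF(Y)-\mathbf EF(Y^*)|\le CK\sigma^2(\theta+c/N).$$

PROOF. Let $\Sigma=N^{-1}\sum b_{ij}b_{ij}^T$ be the covariance of $Y^*$. We first show, for any $f$ whose second and third derivatives are bounded by $K'$, that
$$\big|\mathbf E\big(Y\cdot\nabla f(Y)-\operatorname{tr}\Sigma\nabla^2f(Y)\big)\big|\le CK'\sigma^2(\theta+c/N).\tag{4.2}$$

Exchange the images of $i$ and $t^{-1}(j)$. The resulting permutation is uniform among those sending $i$ to $j$, and $Y$ changes by
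$$e_{ij}=b_{ij}+b_{t^{-1}(j),t(i)}-b_{i,t(i)}-b_{t^{-1}(j),j}.$$
Therefore
$$\mathbf E\,Y\cdot\nabla f(Y)=\frac1N\sum_{i,j}\mathbf E\,b_{ij}\cdot\nabla f(Y+e_{ij}).$$
We expand about $Y$. The constant term vanishes, because $\sum b_{ij}=0$. For each of the four parts of $e_{ij}$, the expected squared norms sum over $i,j$ to $N\sigma^2$. So the remainder after the linear term is at most $8K'\theta\sigma^2$.

In the linear term, the first part of $e_{ij}$ gives $\operatorname{tr}\Sigma\nabla^2f(Y)$. The last two parts give zero, since the rows and columns of $(b_{ij})$ sum to zero.

For the second part, restrict the $B_i$ to the span of the $y_j$, and choose coordinates there so that $N^{-1}\sum y_jy_j^T=\mathrm{Id}$. The columns $B_{ip}$ of $B_i$ then lie in $\mathcal E$, and $\sigma^2=\sum_{i,p}\|B_{ip}\|^2$. The second part gives
$$\frac1N\sum_{p,q}m_{pq}^T\,\nabla^2f(Y)\,m_{qp},\qquad m_{pq}=\sum_iB_{ip}\,y_{t(i),q}.$$
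The variance formula for a permutation sum gives $\mathbf E\|m_{pq}\|^2=\frac N{N-1}\sum_i\|B_{ip}\|^2$. So this part has expected absolute value at most $K'c\sigma^2/(N-1)$, and (4.2) follows.

Now take $Y^*$ independent of $Y$, and let $f(y)=F(\sqrt u\,y+\sqrt{1-u}\,Y^*)$ for $0<u<1$. By Gaussian integration by parts,
$$\frac d{du}\mathbf Ef(Y)=\frac1{2u}\mathbf E\big(Y\cdot\nabla f(Y)-\operatorname{tr}\Sigma\nabla^2f(Y)\big).$$
We apply (4.2) given $Y^*$, with $K'=uK$, and integrate over $u$. □

## 4. Combining the Pieces

PROOF OF THEOREM 4.1. Fix $W$, $\mathbf x$ and $\Gamma$, and write $Z=W(t\mathbf x)$ and $Z^*=V\Phi(\mathbf x)$.

A random permutation can be generated in three stages. We deal the weights to the shells, give each head a random ordered sample of the points in its shell, and match each tail at random to the remaining points. Use the same deal and samples for $Z$ as for $Z^*$. Given these,
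$$Z=H+\sum_{\ell=1}^JY_\ell,\qquad Z^*=H+\sum_{\ell=1}^JY_\ell^*,\tag{4.3}$$
where $H$ is fixed and the summands are independent. The variables $Y_\ell$ and $Y^*_\ell$ are distributed as in lemma 4.3, with
$$b_{ij}=(W_i-\bar W_\ell)(x_j-\mu_\ell),\qquad i\in R'_\ell,\quad j\in S'_\ell,$$
and with $N=N_\ell-h\ge N_\ell/2\ge M$.

*The scale.* Let $\Delta=\frac12(W_i-W_{i'})(x_j-x_{j'})$, where $(i,i')$ and $(j,j')$ are independent random ordered pairs of distinct indices. Let $\nu$ be $\lfloor n/2\rfloor$ times the distribution of $\Delta$. Apply lemma 4.2, with $2s$ in place of $s$, to get $\mathcal E$ and its norm.

For $u\notin\mathcal E$ set $\|u\|=\infty$ and $\xi(u)=0$. Let $\omega(u)=\min(1,\|u\|^2)$. Then $\sqrt\omega$ is subadditive, $\omega(\lambda u)\le\max(1,\lambda^2)\,\omega(u)$, and $\int\omega\,d\nu\le4ks$.

Averaging over $i'$ and $j'$, we find indices $i_0$ and $j_0$ for which the vectors $a_{ij}=(W_i-W_{i_0})(x_j-x_{j_0})$ satisfy
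$$\frac1n\sum_{i,j}\omega(a_{ij})\le48ks.\tag{4.4}$$

*The oscillation is small.* Choose $\lfloor n/2\rfloor$ disjoint pairs of indices at random. Starting from a random permutation, exchange the two images in each pair with probability $\frac12$. The result is again uniform. So $Z$ is distributed as $z_0+\sum_p\pm\Delta_p$, where each $\Delta_p$ is distributed as $\Delta$, and the signs are independent of $z_0$ and the $\Delta_p$.

The matrix $\Xi=\sum\xi(\Delta_p)$ has mean $2s\,\mathrm{Id}$. The indices defining two different $\Delta_p$ have density at most
$$\Big(\frac{n(n-1)}{(n-2)(n-3)}\Big)^2\le1+\frac Cn$$
with respect to independent choices. Also, the Frobenius product of two values of $\xi$ is non-negative. Since $n\ge s$, we get
$$\mathbf E\|\Xi-2s\,\mathrm{Id}\|_F^2\le2sk+\frac Cn\,4s^2k\le Cks .$$
So the $\Delta_p$ that lie in $\mathcal E$ have spread $s$, except with probability $Ck/s$. We condition on the signs of the others and use steadiness, obtaining
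$$\mathbf E\operatorname{osc}\Gamma(Z)\le\gamma+Ck/s.\tag{4.5}$$

*The tail terms are small.* Let $\theta_\ell$ be the maximum of $\|(W_i-W_{i'})(x_j-x_{j'})\|$ over $i,i'\in R'_\ell$ and $j,j'\in S_\ell$. Let $\theta=\max_\ell\theta_\ell$.

Take one batch from the head of $R_\ell$ and one batch from the preceding shell $S_{\ell-1}$. Applying (4.1) to both factors, we write the product above as a combination of the $a_{pq}$, with $p$ and $q$ in these two batches and coefficients at most 4 in absolute value. By subadditivity and the Cauchy–Schwarz inequality,
$$\min(1,\theta_\ell^2)\le16(kc+1)(c+1)\sum_{p,q}\omega(a_{pq}).$$
There are $MN_{\ell-1}/(c+1)$ such pairs of batches. Summing over them gives
$$\min(1,\theta_\ell^2)\le\frac{Ckc^3}{MN_{\ell-1}}\sum_{i\in R_\ell}\ \sum_{j\in S_{\ell-1}}\omega(a_{ij}).$$
A given weight is dealt to $R_\ell$ with probability $N_\ell/n\le6N_{\ell-1}/n$. The shells are disjoint, so (4.4) gives $\sum_\ell\mathbf E\min(1,\theta_\ell^2)\le Ck^2c^3s/M$. Hence, for $0<\tau<1$,
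$$\operatorname{Prob}\{\theta>\tau\}\le\frac{Ck^2c^3s}{M\tau^2}.\tag{4.6}$$

*Their total variance is bounded.* Suppose $\theta\le\tau$. Each $b_{ij}$ is the average, over $i'\in R'_\ell$ and $j'\in S'_\ell$, of
$$(W_i-W_{i'})(x_j-x_{j'})=a_{ij}-a_{i'j}-a_{ij'}+a_{i'j'} .$$
So $b_{ij}\in\mathcal E$ and $\|b_{ij}\|\le\tau$. The displayed vector has norm less than 1, so its squared norm is at most 4 times the sum of $\omega$ over its four terms. The quantity $\sigma^2$ of lemma 4.3 for shell $\ell$ therefore satisfies
$$\sigma_\ell^2\le\frac{32}{N_\ell}\sum_{i\in R_\ell}\sum_{j\in S_\ell}\omega(a_{ij}).$$
Taking expectations and using (4.4) again, we have
$$\mathbf E\Big([\theta\le\tau]\sum_\ell\sigma_\ell^2\Big)\le Cks.\tag{4.7}$$

*Smoothing.* Let $\Gamma^+(z)$ be the supremum of $\Gamma(z+u)$ over $\|u\|<\frac12$. Let $\chi$ be the sum of four independent uniform points from the open ball of radius $\frac18$ in $\mathcal E$. Given the deal and the samples, define $F(y)=\mathbf E_\chi\Gamma^+(H+y+\chi)$ for $y\in\mathcal E$. Then
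$$\Gamma(H+y)\le F(y)\le\Gamma(H+y)+\operatorname{osc}\Gamma(H+y).$$
A directional derivative of the uniform density on that ball is a measure of total variation at most $8k$. So $F$ has three continuous derivatives, bounded by $(8k)^3$.

When $\theta\le\tau$, we use lemma 4.3 to replace the summands in (4.3) one shell at a time. (If $\mathcal E=\{0\}$ they all vanish.) With (4.5), (4.6) and (4.7), this gives
$$\mathbf E\Gamma(Z^*)-\mathbf E\Gamma(Z)\le\gamma+\frac{Ck}s+\frac{Ck^2c^3s}{M\tau^2}+Ck^4s\Big(\tau+\frac cM\Big).$$
Take $\tau$ to be a small constant multiple of $\gamma/(k^4s)$. For large $C_1$ and $C_2$ the right side is at most $2\gamma$. The same argument for $1-\Gamma$ gives the opposite inequality. □

# CHAPTER 5. Learning

## 1. Transformed Examples

Let $(\mathbf x_j,y_j)$, for $j\le m$, be independent examples from any distribution with labels in $[0,1]$. Make $r$ copies of each, using independent random permutations $t_{ji}$. Define
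$$E_{m,r}(\alpha)=\frac1{mr}\sum_{j=1}^m\sum_{i=1}^r\big(y_j-g_\alpha(t_{ji}\mathbf x_j)\big)^2,\qquad I(\alpha)=\mathbf E\big(y-g_\alpha(t\mathbf x)\big)^2 .$$
If permuting $\mathbf x$ leaves the distribution of $(\mathbf x,y)$ unchanged, then $I(\alpha)$ is the ordinary error of the network. In any case it is the error we obtain by shuffling a test input before presenting it.

**THEOREM 5.1.** Suppose all the tops of an architecture are $(s,\gamma/2)$-steady, and let $L$ be as in theorem 4.1. With probability at least $1-\delta$,
$$\sup_\alpha\big|E_{m,r}(\alpha)-I(\alpha)\big|\le4\gamma+C\sqrt{\frac{v(L)}m}+C\sqrt{\frac{v(nc)}{mr}}+\sqrt{\frac{\log(1/\delta)}{2m}} .$$

PROOF. Let $\ell_\alpha(\mathbf x,y)=\mathbf E_t(y-g_\alpha(t\mathbf x))^2$. Given the examples, the $mr$ copies are independent. By theorem 2.1, replacing $E_{m,r}(\alpha)$ by the sample mean of $\ell_\alpha$ costs at most $C\sqrt{v(nc)/(mr)}$ in the expected supremum.

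For each $y$, the function $(y-\Gamma)^2$ is $(s,\gamma)$-steady. By theorem 4.1, $\ell_\alpha$ is everywhere within $2\gamma$ of
$$\ell^*_\alpha(\mathbf x,y)=\mathbf E_V\mathbf E_\Phi\big(y-\Gamma(V\Phi(\mathbf x))\big)^2 .$$
Replacing $\ell_\alpha$ by $\ell_\alpha^*$, in both the sample mean and the true mean, costs $4\gamma$.

Now pool each example independently. The pairs $(\Phi_j(\mathbf x_j),y_j)$ are independent examples with $L$ inputs. The deviation of $\ell^*_\alpha$ is the average, over $V$ and the poolings, of the deviation of the network $\Gamma(V\,\cdot)\in G[L]$ on these examples. The supremum of an average is at most the average of the supremum. So theorem 2.1 bounds the expected supremum by $C\sqrt{v(L)/m}$.

Finally, changing one example together with its permutations changes the original supremum by at most $1/m$. The bounded differences inequality gives the last term. □

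Substituting theorems 2.2, 3.4 and 3.8, with $\gamma=\epsilon/16$, we obtain the bounds of chapter 1.

**COROLLARY 5.2.** With probability $1-\delta$, every network has $|E_{m,r}(\alpha)-I(\alpha)|\le\epsilon$, provided that
$$m\ge m_0+C\epsilon^{-2}\log(1/\delta),\qquad mr\ge C\epsilon^{-2}v(nc).$$
Here we may take

1. $m_0=(2cU/\epsilon)^C\log n$ for a threshold architecture;
2. $m_0=c^C(2^DU/\epsilon)^{CD}\log n$ for a piecewise linear architecture;
3. $m_0=O(\log^2n)$ for an elementary architecture, with a constant depending on the architecture, $c$ and $\epsilon$.

The full dimension $v(nc)$ now governs only the number of copies. Since the bound is uniform, it applies however the network is trained.

## 2. The Nearly Invariant Networks

The same theorem bounds the size of $G_{2\epsilon}$, measured by a net.

**COROLLARY 5.3.** Suppose the distribution on inputs is permutation invariant, and all the tops are $(s,\gamma)$-steady with $\gamma=\sqrt\epsilon/4$. Let $L$ be as in theorem 4.1. There is a set of at most
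$$\exp\big(C\,v(L)\,\epsilon^{-1}\log(2/\epsilon)\big)$$
functions such that every member of $G_{2\epsilon}$ is within mean squared distance $4\epsilon$ of one of them.

PROOF. By (2.1), a member $g_\alpha$ is within $\sqrt\epsilon$ of $\bar g_\alpha$ in $L^2$. By theorem 4.1, $\bar g_\alpha$ is within $2\gamma$ of $\mathbf E_\Phi\psi(\Phi(\mathbf x))$, where $\psi=\mathbf E_V\Gamma(V\,\cdot)$.

Work in $L^2$ of the distribution of $\Phi(\mathbf x)$. Independent draws of $V$ show that $\psi$ is within $\gamma$ of an average of $\lceil\gamma^{-2}\rceil$ members of $G[L]$; this is Maurey's argument. Replace each of these by a point of the $\gamma$-net from theorem 2.1. Averaging over $\Phi$ does not increase distances, so the total distance is at most $\sqrt\epsilon+4\gamma=2\sqrt\epsilon$. Counting the possible averages gives the bound. □

For a fixed threshold or piecewise linear architecture, with $c$ and $\epsilon$ fixed, this net has size polynomial in $n$.

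# CHAPTER 6. Examples

We now give three lower bounds, all with $c=1$. The first two use the following observation. Put equal probability on $J$ orbits, uniformly within each, and label the orbits by independent fair bits. A learner with at most $J/5$ examples has seen nothing from four fifths of the orbits. Its expected squared error is then at least $1/5$, however many copies or hints it uses.

## 1. The Logarithm

**THEOREM 6.1.** Let $J=\lfloor\log_{240}(n/6)\rfloor\ge1$. There are $J$ orbits under permutations such that, for every labelling of them, some perceptron is right on at least $9/10$ of each orbit.

PROOF. Let $K=240$. Orbit $j$ consists of the Boolean vectors with $\lceil n/K^j\rceil$ ones. Choose disjoint blocks of coordinates, block $j$ having size $3K^j$. Give each coordinate in block $j$ the weight $\pm(n+1)^{-j}$, according to the label of orbit $j$. All other weights, and the threshold, are zero.

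The output is decided by the first block that contains a one. A random member of orbit $j$ has a one in an earlier block with probability at most $2K^{-j}\cdot6K^{j-1}=1/20$. It has none in block $j$ with probability at most $e^{-3}<1/20$. □

So every learner needs order $\log n$ examples, in the worst case, to come within $1/20$ of the best perceptron in expected error. The dependence on $n$ in parts 1 and 2 of corollary 5.2 is therefore optimal.

## 2. Cyclic Shifts

**THEOREM 6.2.** There are $\lfloor(n-1)/2\rfloor$ orbits under cyclic shifts on which every labelling is computed exactly by a threshold network with two hidden units.

PROOF. For $1\le a<n/2$, take the orbit of the vector with coordinates $\cos(2\pi ai/n+1)$. Let $w_i=\sum_a\lambda_a\cos(2\pi ai/n)$. On the shift by $u$ of vector $a$, orthogonality gives
$$\mathbf w\cdot\mathbf x=\tfrac n2\,\lambda_a\cos(2\pi au/n+1).$$
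The cosine is never zero, since $\pi$ is irrational. The network $[\,|\mathbf w\cdot\mathbf x|<1\,]$ is thus 1 on all of orbit $a$ when $\lambda_a=0$, and 0 on all of it when $\lambda_a$ is large. □

With cyclic shifts, then, every learner needs order $n$ examples in the worst case, even when some network fits the data exactly.

## 3. Hints

Finally, suppose we fit the original examples together with independently drawn hints, as in [12].

**THEOREM 6.3.** Let the inputs be standard Gaussian, and let $1\le m\le n/16$. With probability at least $1-e^{-n/32}$ over $m$ inputs, every Boolean labelling of them is fitted by a perceptron that outputs 1 on a new input with probability at most $e^{-n/(32m)}$.

PROOF. The least singular value of an $m\times n$ Gaussian matrix is at least $\sqrt n-\sqrt m-u$ with probability at least $1-e^{-u^2/2}$ [9, theorem II.13]. Taking $u=\sqrt n/4$ makes this value at least $\sqrt n/2$. For any labels there is then a $\mathbf w$ with $\mathbf w\cdot\mathbf x_j=y_j$ for all $j$, and $|\mathbf w|^2\le4m/n$. The Gaussian tail bound shows that $[\mathbf w\cdot\mathbf x>\frac12]$ is as required. □

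This perceptron satisfies $N$ random hints with probability at least $1-2Ne^{-n/(32m)}$. Yet when $m$ is small relative to $n$, its error on the invariant function $[\sum x_i>0]$ is nearly $\frac12$. So fitting the examples and the hints does not by itself ensure generalization until $m$ is of order $n/\log N$. This limits the uniform guarantee, and not every possible use of hints.

The theorem also shows that, for each fixed $\epsilon$, the perceptrons in $G_{2\epsilon}$ have VC dimension of order $n$ under this distribution, despite the small net of corollary 5.3.

# CHAPTER 7. Conclusions

For one unit, invariance under permutations reduces the input to its sum. For a multi-layer network averaged over permutations, the corresponding summary consists of a sample, a mean and a covariance from each of about $\log n$ shells. The network need not be built to compute this summary. Training on permuted copies is enough to make it generalize as though it had been.

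Hints and transformed examples differ sharply in the worst case. The nearly invariant networks have a small net, but they can still memorize a sample while being nearly constant elsewhere. Permuted copies prevent this, because they test the invariant at the labelled points themselves. The group matters as well, since cyclic shifts can leave the number of examples linear in $n$. Both differences agree in direction with Fyfe's simulations.

## 1. Further Study

Our exponents are large, and we have not tried to reduce them. We do not know whether the bound for piecewise linear networks must grow exponentially with the depth. Nor do we know whether $\log^2n$ can be replaced by $\log n$ for sigmoid networks; the square enters only through theorem 2.2.

Theorem 6.1 allows the best network a small error. It remains open whether the logarithm is needed when a network of fixed size is exactly constant on every orbit in the support of the distribution.

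Finally, the input might be a graph, with the permutations acting on its vertices. The first layer is then quadratic in the permutation, and the shells of chapter 4 would have to account for edges as well as vertices.
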